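# Untruncated Pólya Tree Tests: Skewness versus Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pólya tree priors yield closed-form Bayes factors for the nonparametric two-sample and independence problems. The two-sample test is known to be consistent when the tree is cut off at a fixed depth. For the infinite tree the question was left open, with simulations pointing to a positive answer. Our first contribution is an almost-sure expansion of both log Bayes factors into a *skewness* term and a *complexity* term, valid for every null density. Our second contribution settles the consistency question. The two-sample test is consistent under every null density if the samples are *balanced*. It is inconsistent for every limiting allocation other than one half, even for normal data, although this effect is numerically minute. Heavy tails cause large errors: under normal centering, two different Cauchy distributions are declared equal, and two independent Cauchy variables are declared dependent. Dividing the prior's equivalent sample size between the samples makes the two-sample test consistent under every null density and every alternative.

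## 1 INTRODUCTION

A Pólya tree [Lavine, 1992] places an independent Dirichlet prior on each split of an infinite dyadic partition. The customary parameters at level $j$ are $cj^2$. This prior underlies the two-sample test of [Holmes *et al.*, 2015] and the independence test of [Filippi & Holmes, 2017], which have been extended to conditional independence and causal discovery [Teymur & Filippi, 2020, Boeken & Mooij, 2021]. An attraction of both tests is that the Bayes factor can be evaluated without truncating the tree.

The available guarantee, however, requires truncation. Theorems 3.1 and 3.2 of [Holmes *et al.*, 2015] prove consistency for a tree of *fixed depth*. The untruncated case is left open there, and experiments are reported that suggest consistency under both hypotheses. General theory does not decide the matter. The result of [Dass & Lee, 2004] needs a point null. Comparing exponential rates [Walker *et al.*, 2004] is inconclusive when the truth is in the Kullback–Leibler support of both models. The difficulty is that the outcome depends on about $n/\log^2 n$ nodes at which prior and data carry comparable weight.

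Our first contribution (Section 3) is to evaluate the joint effect of these nodes. For a single contingency table whose equivalent sample size (ESS) far exceeds the number of observations, [Steck, 2008] expanded each Gamma ratio in the Bayes factor. This gave a complexity term and a non-negative term that can favour dependence when the margins are skewed. We use the same decomposition, but need it for every ratio of data to ESS, with errors that can be summed over an infinite tree.

Our second contribution (Section 4) is the answer to the consistency question. Neither test is consistent in general. We give broad conditions under which each one is, counterexamples at the boundaries of these conditions, and a repair of the two-sample test.

## 2 BRIEF REVIEW OF PÓLYA TREE TESTS

Each variable is mapped to the unit interval by a fixed continuous distribution function, the *centering distribution*. Densities refer to this scale unless stated otherwise. A *node* $Q$ of level $j\ge1$ is a dyadic interval (two-sample test) or a dyadic square (independence test) of side $2^{1-j}$. It has $\beta=2$ or $\beta=4$ children, respectively. Each child has Dirichlet parameter $a=a_j=cj^2$, where $c>0$ is fixed, so the ESS of the node is $\alpha_j=\beta a_j$. Write

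$$\varphi_b(k)=\log\frac{\Gamma(b+k)}{\Gamma(b)\,b^k}=\sum_{i=0}^{k-1}\log\Big(1+\frac ib\Big). \tag{1}$$

In the *two-sample test*, $D_1$ and $D_2$ are independent i.i.d. samples from $F_1$ and $F_2$, of sizes $n_1+n_2=n$. We assume $\rho_n=n_1/n\to\rho\in(0,1)$, and write $\bar\rho_n=1-\rho_n$ and $\bar\rho=1-\rho$. The samples are *balanced* if $(\rho_n-\frac12)^2\log n\to0$. If a data set $D$ has $k$ and $l$ points in the two halves of $Q$, let

$$m_Q(D)=\varphi_a(k)+\varphi_a(l)-\varphi_{2a}(k+l)=\log E\big[(2\xi)^k(2-2\xi)^l\big], \tag{2}$$

where $\xi\sim\mathrm{Beta}(a,a)$. The log Bayes factor in favour of $F_1\neq F_2$ is [Holmes *et al.*, 2015, Eq. 10]

$$T_n=\sum_Q\big[m_Q(D_1)+m_Q(D_2)-m_Q(D_1\cup D_2)\big]. \tag{3}$$

In the *independence test* there are $n$ i.i.d. pairs, with counts $N_{xy}$ in the four quadrants of $Q$. The log Bayes factor in favour of dependence is [Filippi & Holmes, 2017, Eqs. 5 and 6]

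$$T_n=\sum_Q\Big[\sum_{x,y}\varphi_a(N_{xy})-\sum_x\varphi_{2a}(N_{x\cdot})-\sum_y\varphi_{2a}(N_{\cdot y})+\varphi_{4a}(N_{\cdot\cdot})\Big]. \tag{4}$$

Since $\varphi_b(k)\le k^2/(2b)$, both series converge absolutely, uniformly over data sets of size $n$. A test is *consistent* under a null distribution if $T_n\to-\infty$, and under an alternative if $T_n\to+\infty$.

All asymptotic statements about $T_n$ below hold almost surely. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $c$, $\rho$ and the true distributions, but not on $n$ or the node.

## 3 LARGE SAMPLES: EXPANSION OF THE BAYES FACTOR

In this section all observations have a common distribution $P$ with density $p$. For the independence test we assume that $P$ is *locally independent*, meaning that the $2\times2$ table of quadrant probabilities factorizes in every node. Every product distribution has this property. No smoothness or moment condition is imposed, and nodes of probability zero are discarded.

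### 3.1 SKEWNESS-MEASURE

Let the halves of $Q$ have conditional probabilities $(1\pm\delta)/2$, and, for a square, $(1\pm\eta)/2$ in the second coordinate. The weight of the data relative to the prior is $s=s_Q=nP(Q)/\alpha_j$. We use the functions

$$\Lambda(s)=(1+s)\log(1+s)-s,\qquad w(s)=\frac s{1+s},\qquad r(s)=\frac{\log(1+s)-w(s)}2,$$

and the second difference $\Delta_\delta g(s)=g((1+\delta)s)+g((1-\delta)s)-2g(s)$.

Direct calculation gives $sr'(s)=w^2/2$, $|s^2r''(s)|\le w^2/2$ and $w^2/4\le r(s)\lesssim w^2\log(e+s)$. In particular $r(4s)\le16\,r(s)$. With Taylor's theorem, these facts give, for $0\le x\le4$ and $|\delta|\le1$,

$$|r(xs)-r(s)|\lesssim|x-1|\,r(s),\qquad|\Delta_\delta r(s)|\lesssim\delta^2r(s). \tag{5}$$

**Definition:** *The skewness-measure is $S_n=\sum_Q\sigma_Q$, where*

$$\sigma_Q=\begin{cases}a_j\big[\Delta_\delta\Lambda(s)-\Delta_\delta\Lambda(\rho_ns)-\Delta_\delta\Lambda(\bar\rho_ns)\big]&\text{(two-sample test)},\\[2pt] a_j\,\Delta_\eta\Delta_\delta\Lambda(s)&\text{(independence test)}.\end{cases} \tag{6}$$

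*We put $\theta_Q=\delta^2$ in the first case and $\theta_Q=\delta^2\eta^2$ in the second.*

**Proposition 1:** *The terms $\sigma_Q$ are non-negative and satisfy*

- *the upper bound $\sigma_Q\lesssim a_j\theta_Q\min(s^2,\sqrt s)$;*
- *the lower bound $\sigma_Q\gtrsim a_j\theta_Q\,s^2/(1+s)^3$;*
- *in the two-sample test, the stronger lower bound $\sigma_Q\gtrsim a_j\theta_Q\,w(s)^2$.*

*The constants do not depend on $P$.*

**Proof:** Let $V,V'$ have density $1-|v|$ on $[-1,1]$ and let $U,U'$ be uniform on $[0,1]$, all independent. Taylor's formula reads $\Delta_\delta g(s)=\delta^2s^2E\,g''(s(1+\delta V))$. Hence $H=\Delta_\delta\Lambda$ satisfies

$$H(s)=\delta^2E\frac{s^2}{1+s(1+\delta V)},\qquad H''(s)=2\delta^2E\big(1+s(1+\delta V)\big)^{-3}. \tag{7}$$

As $H(0)=0$, we also have $H(s)-H(\rho_ns)-H(\bar\rho_ns)=\rho_n\bar\rho_ns^2EH''(s(\rho_nU+\bar\rho_nU'))$. Therefore

$$\sigma_Q\asymp a_j\theta_Q\,s^2\,E(1+sW)^{-3},$$

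where $W=(1+\delta V)(\rho_nU+\bar\rho_nU')$ or $W=(1+\delta V)(1+\eta V')$, respectively.

Both $1-|V|$ and $\max(U,U')$ have density $2x$ on $[0,1]$, so $EW^{-3/2}\lesssim1$. The upper bound now follows from $(1+sW)^{-3}\le\min(1,(sW)^{-3/2})$. The first lower bound follows from $W\le4$. For the second, the event $\max(U,U')\le1/(1+s)$ has probability $(1+s)^{-2}$ and implies $sW\le2$. □

**Aside:** In the independence test, $\sigma_Q\sim(nP(Q))^2\delta^2\eta^2/(2\alpha_j)$ as $s\to0$. This is the large-ESS term of [Steck, 2008], whose uniformity measure equals $\delta^2\eta^2$ for a $2\times2$ product table.

### 3.2 LEADING-ORDER BEHAVIOUR OF THE BAYES FACTOR

Let $J=\log_\beta n$ and $d_n=n/(\beta cJ^2)$. For a continuous function $g$ with $|g|\lesssim r$, define

$$\Phi_g(x)=\sum_{k\in\mathbb Z}\frac{g(\beta^kx)}{\beta^kx},\qquad\langle g\rangle_n=E\,\Phi_g\big(d_n\,p(Z)\big),\quad Z\sim P. \tag{8}$$

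The function $\Phi_g$ is continuous and periodic in $\log x$, and hence bounded.

**Proposition 2:** *Under the assumptions of this section:*

(a) *In the independence test,*
$$T_n=(1+o(1))\,S_n-\big(\langle r\rangle_n+o(1)\big)\,d_n.$$

(b) *In the two-sample test, with $g_\rho(s)=r(\rho s)+r(\bar\rho s)-r(s)$,*
$$T_n=-(1+o(1))\,S_n-\big(\langle g_\rho\rangle_n+o(1)\big)\,d_n.$$

(c) *In the balanced two-sample test, with $h(s)=2w(s/2)^2$,*
$$T_n=-(1+o(1))\,S_n-\big(\langle h\rangle_n+o(1)\big)\,d_n/J.$$

We make two observations before turning to the proof.

First, skewness enters the two tests with opposite signs. It counts as evidence *for* dependence, but *against* a difference between two samples.

Second, the complexity terms can be evaluated by the standard Fourier analysis of harmonic sums [Flajolet *et al.*, 1995]. With $\omega_m=2\pi m/\log\beta$, integration over one period shows that the coefficient of $x^{i\omega_m}$ in $\Phi_g$ is $\hat g(\omega_m)/\log\beta$, where $\hat g(\omega)=\int_0^\infty g(s)s^{-2-i\omega}ds$. Let
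$$\gamma(\omega)=\int_0^\infty\frac{s^{-i\omega}}{(1+s)^2}\,ds=\frac{\pi\omega}{\sinh\pi\omega}.$$
Integration by parts and rescaling give

$$\hat r(\omega)=\frac{\gamma(\omega)}{2(1+i\omega)},\qquad\hat g_\rho(\omega)=\big(\rho^{1+i\omega}+\bar\rho^{\,1+i\omega}-1\big)\hat r(\omega),\qquad\hat h(\omega)=2^{-i\omega}\gamma(\omega). \tag{9}$$

We have $\sinh\pi\omega_1>7\cdot10^5$ for $\beta=4$ and $\sinh\pi\omega_1>10^{12}$ for $\beta=2$. Summing over $m\ne0$ gives, in cases (a), (b) and (c) respectively,

$$\big|\langle r\rangle_n\,2\log4-1\big|<10^{-5},\qquad|\langle g_\rho\rangle_n|<10^{-11},\qquad\big|\langle h\rangle_n\log2-1\big|<10^{-10}. \tag{10}$$

Thus the complexity terms in (a) and (c) are genuine penalties. The one in (b) has mean zero over a period, because $\hat g_\rho(0)=0$.

The proof needs three lemmas, which treat a single Gamma ratio, the sum over the tree, and the random fluctuations.

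**Lemma 1:** *Let $N$ be a sum of independent Bernoulli variables with parameters $q_i$. Put $\mu=\sum q_i$ and $v=\sum q_i^2$. Uniformly for $b$ bounded away from zero,*
$$\big|E\varphi_b(N)-b\Lambda(\mu/b)+r(\mu/b)\big|\lesssim\frac{\min(\mu/b,1)^2}b+\frac v{b+\mu}.$$

**Proof:** Put $u=1-e^{-t}$. Frullani's formula $\log(1+x/b)=\int_0^\infty e^{-bt}(1-e^{-xt})\,dt/t$ and Eq. 1 give
$$E\varphi_b(N)=\int_0^\infty e^{-bt}\Big[\mu-\frac{1-\prod_i(1-q_iu)}u\Big]\frac{dt}t.$$
Replacing one factor at a time shows $0\le e^{-\mu u}-\prod_i(1-q_iu)\le2vu^2e^{-\mu u}$. Since $\min(t,1)/2\le u\le t$, substituting $e^{-\mu u}$ for the product costs at most $2v\int_0^\infty e^{-bt-\mu u}dt\lesssim v/(b+\mu)$.

The bracket then becomes $G(1/u)$, where $G(y)=\mu-y(1-e^{-\mu/y})$. Frullani's formula also gives
$$b\Lambda(\mu/b)-r(\mu/b)=\int_0^\infty e^{-bt}\Big[G(1/t)+\tfrac12G'(1/t)\Big]\frac{dt}t.$$
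We have $\frac12\le\frac1u-\frac1t\le\min(1,\frac12+\frac t{12})$ and $|G'(1/t)|\le\min(\mu t,1)^2$. For $y\ge1/t$ we have $G''(y)=\mu^2y^{-3}e^{-\mu/y}\le t\min(\mu t,1)^2$. By Taylor's theorem,
$$\big|G(1/u)-G(1/t)-\tfrac12G'(1/t)\big|\le t\min(\mu t,1)^2.$$
Integrating against $e^{-bt}dt/t$ gives at most $\min(2\mu^2/b^3,1/b)$. □

Call a node *deep* if $j\ge J/2$. There are $O(\sqrt n)$ other nodes. Call a node *lopsided* if one child holds more than $9/10$ of its probability. A lopsided node has $\theta_Q\gtrsim1$. Let $Q_j(z)$ be the node of level $j$ that contains $z$.

**Lemma 2:**

(a) *Let $\lambda_Q$ be uniformly bounded weights, possibly depending on $n$. Suppose that, for $P$-almost every $z$, $\lambda_{Q_j(z)}\to\lambda$ whenever $n\to\infty$ and $j/J\to1$. Then, for $g$ as in Eq. 8,*
$$\sum_{Q\text{ deep, not lopsided}}\lambda_Q\,g(s_Q)=\big(\lambda\langle g\rangle_n+o(1)\big)d_n.$$

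(b) *The sum of $r(s_Q)$ over the deep lopsided nodes is $o(S_n+d_n)$.*

**Proof:** (a) Write $s_j=s_{Q_j(z)}$. The sum equals $d_nE\,Y_n(Z)$, where
$$Y_n(z)=\sum_j(J/j)^2\lambda_{Q_j(z)}\,g(s_j)/s_j$$
and $j$ runs over the deep levels at which $Q_j(z)$ is not lopsided. We have $|g(s)|/s\lesssim\min(s,s^{-1/2})$. The sequence $s_j$ decreases, and $s_{j+1}\le0.9\,s_j$ for every $j$ in the sum. Hence $Y_n$ is uniformly bounded.

By Lebesgue's differentiation theorem, for $P$-almost every $z$ we have $\beta^{j-1}P(Q_j(z))\to p(z)>0$, and $\delta,\eta\to0$ along $Q_j(z)$. For such $z$ and large $n$, no deep node containing $z$ is lopsided.

Choose $j_n$ with $d_n\beta^{1-j_n}\in[1,\beta)$, so that $j_n/J\to1$. For fixed $k$ and $j=j_n+k$, we have $s_j\sim d_np(z)\beta^{1-j}$, and these numbers stay in a compact subset of $(0,\infty)$. The corresponding terms of $Y_n(z)$ and $\lambda\Phi_g(d_np(z))$ therefore differ by $o(1)$. In both series the terms decay geometrically in $|k|$, uniformly in large $n$. So $Y_n(z)-\lambda\Phi_g(d_np(z))\to0$, and bounded convergence applies.

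(b) If $s\le j^{3/2}$, Proposition 1 gives
$$r(s)\lesssim\sigma_Q\,\frac{(1+s)\log(e+s)}{j^2}\lesssim\sigma_Q\,j^{-1/2}\log j,$$
and these terms sum to $o(S_n)$. If $s>j^{3/2}$, then $r(s)\lesssim s^{1/6}\le s\,j^{-5/4}$. The $s_Q$ at level $j$ sum to $n/\alpha_j$, so these terms total $O(nJ^{-9/4})=o(d_n)$. □

**Lemma 3:** $T_n-ET_n=O(n^{0.96})+o(S_n)$.

**Proof:** Let $T_n^{(i)}$ be the statistic with observation $i$ deleted and all prior parameters unchanged. The $i$-th increment of the Doob martingale of $T_n$ has $L^q$-norm at most $2\|T_n-T_n^{(i)}\|_q$. For $q\ge2$, a sum of $n$ martingale increments has $L^q$-norm at most $C_q\sqrt n$ times the largest of their norms [Burkholder, 1973]. With $q=200$, Markov's inequality and the Borel–Cantelli lemma give

$$\max_i\|T_n-T_n^{(i)}\|_{200}\lesssim K_n\log n\quad\Longrightarrow\quad T_n-ET_n=O(n^{0.51}K_n). \tag{11}$$

Let $L$ be the first level at which every node has $s_Q\le1$. Let $N_j$ count the other observations in the level-$j$ node of observation $i$. Deleting that observation changes a bounded number of terms at level $j$, each by $O(\log(1+N_j/a_j))$. The total change is $O(L\log n+N_L/L)$. Given observation $i$, $N_L$ is a sum of independent Bernoulli variables with mean at most $\alpha_L$, so $\|N_L\|_{200}\lesssim L^2$. Hence

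$$T_n-ET_n=O(n^{0.51}L). \tag{12}$$

This argument applies to any independent observations, with $P$ their average distribution.

If $L\le n^{0.45}$, we are done. Otherwise, some node of level $L-1$ has $s>1$, and so do all its ancestors. Its probability is $\gtrsim1/n$, so only $O(\log n)$ of the ancestors are not lopsided. Thus at least $L/3$ lopsided nodes have $j\ge L/2$ and $1<s\le n/\alpha_j$. Each has $\sigma_Q\gtrsim a_j/s\gtrsim L^4/n$. Therefore $S_n\gtrsim L^5/n\ge n^{0.8}L$, and the bound in Eq. 12 is $o(S_n)$. □

**Proof of Proposition 2:** Apply Lemma 1 to every term of $ET_n$. The error at $Q$ is
$$O\big(r(s_Q)/j^2+P(Q)\min(1,n/j^2)\big).$$
The second parts sum to $O(\sqrt n)$. By Lemma 2, the first parts sum to $O(d_n/J^2)+o(S_n)$. Terms involving $r$ at nodes that are not deep total $O(\sqrt n\log n)$. These errors, and the one in Lemma 3, are negligible in all three statements. It remains to sum the main terms.

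(a) The ratio $\mu/b$ is $s(1\pm\delta)(1\pm\eta)$ for a quadrant, $s(1\pm\delta)$ or $s(1\pm\eta)$ for a margin, and $s$ for the whole node. The terms in $\Lambda$ combine to $\sigma_Q$. By Eq. 5, those in $r$ combine to $-r(s)+O((|\delta|+|\eta|)r(s))$. Apply Lemma 2 with weights $1$, and again with weights $|\delta|+|\eta|$, for which $\lambda=0$.

(b) The main term at $Q$ is $-\sigma_Q-g_{\rho_n}(s)-\Delta_\delta g_{\rho_n}(s)$. At a deep node, the stronger lower bound of Proposition 1 gives

$$\delta^2r(s)\lesssim\delta^2w(s)^2\log n\lesssim\sigma_Q/\log n. \tag{13}$$

By Eq. 5, the terms $\Delta_\delta g_{\rho_n}(s)$ at deep nodes thus sum to $o(S_n)$. Also $g_{\rho_n}-g_\rho=o(1)\,r$ uniformly. Lemma 2 completes this case.

(c) Here $g_{\rho_n}(s)-g_{1/2}(s)=\Delta_{2\rho_n-1}r(s/2)=o(1/J)\,r(s)$, so it suffices to sum $g_{1/2}(s)=2r(s/2)-r(s)$. The children of $Q$ have ratios $t(1\pm\delta)$, where $t=\frac s2\cdot\frac{j^2}{(j+1)^2}$. Assign each term $r(s_Q)$ to the parent of $Q$, which is allowed because $\sum_Qr(s_Q)<\infty$. This gives
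$$\sum_Qg_{1/2}(s_Q)=-r(n/\alpha_1)+\sum_Q\big[2r(s/2)-2r(t)-\Delta_\delta r(t)\big].$$
The terms $\Delta_\delta r(t)$ are negligible by Eqs. 5 and 13. Finally,
$$2r(s/2)-2r(t)=\int_t^{s/2}w(y)^2\,\frac{dy}y=\big(1+O(1/j)\big)\frac{h(s)}j.$$
Apply Lemma 2 with weights $(J/j)(1+O(1/j))$ and divide by $J$. □

### 3.3 ILLUSTRATION

We now determine $S_n$ for the usual standard normal centering. Call a density $f$ on $\mathbb R$ *regular with index* $\nu>0$ if it is bounded, positive and differentiable, $|(\log f)'(z)|\lesssim1+|z|$, and its mass outside $[-z,z]$ is $O(z^{-\nu})$. Normal densities are regular with every index. Student densities with $\nu$ degrees of freedom, of any location and scale, are regular with index $\nu$.

Put $\tau=\nu/2$ in the two-sample test. For two independent variables with indices $\nu_1$ and $\nu_2$, put $\tau=(\nu_1+\nu_2)/2$.

**Proposition 3:** *For regular densities with $\tau<4$, we have $S_n\lesssim n^{3/(2+\tau)}$. For Student densities with these degrees of freedom, $S_n\asymp n^{3/(2+\tau)}$.*

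An index can always be decreased, so $\tau>1$ implies $S_n=O(n^{1-\epsilon})$ for some $\epsilon>0$.

**Proof:** Let $\psi$ be the standard normal density, and let $u$ be the standard normal distribution function at $z$. A marginal density on the unit interval is $p(u)=f(z)/\psi(z)$. By Mills' inequality,
$$|(\log p)'(u)|\lesssim\frac{1+|z|}{\psi(z)}\lesssim\frac1{\min(u,1-u)}.$$
An interval whose distance from the nearer end of $[0,1]$ is $k$ times its length therefore has

$$|\delta|\lesssim1/(1+k). \tag{14}$$

So the $\theta_Q$ at any one level have bounded sum.

On $|z|\le\sqrt{j\log2}$ we have $p\lesssim2^{j/2}$. Every interval of level $j$ thus has probability $\lesssim2^{-j/2}+j^{-\nu/2}$, and every node has $P(Q)\lesssim j^{-\tau}$. With $\ell=n^{1/(2+\tau)}$, this says $s_Q\lesssim(\ell/j)^{2+\tau}$. Proposition 1 gives
$$S_n\lesssim\sum_{j\le\ell}j^2(\ell/j)^{1+\tau/2}+\sum_{j>\ell}j^2(\ell/j)^{4+2\tau}\lesssim\ell^3.$$

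The last interval of level $j$ starts at $z\sim\sqrt{2j\log2}$. Under a Student density its probability is asymptotic to a constant times $j^{-\nu/2}$, so its $|\delta|$ tends to one. The last interval, or the corner square, therefore has $s\asymp1$ and $\sigma_Q\gtrsim\ell^2$ at each level $j\in[\ell,2\ell]$. □

## 4 UNDERSTANDING WHEN THE TESTS ARE CONSISTENT

Under an alternative, a cruder approximation suffices. Comparing the sum in Eq. 1 with an integral gives

$$0\le b\Lambda(k/b)-\varphi_b(k)\le\log(1+k/b). \tag{15}$$

Over the whole tree these errors total $O(\sqrt n\log n+\sum_{j\ge J/2}n/j^2)=o(n)$, for *every* data set. Likewise, Lemma 1 gives $E\varphi_b(N)=b\Lambda(\mu/b)+O(\log(1+\mu/b))$, again with total error $o(n)$.

### 4.1 THE TWO-SAMPLE TEST

**Corollary 1:** *Let $F_1=F_2$ have a density $p$.*

(a) *If the samples are balanced, the test is consistent:*
$$\limsup_n\frac{\log^3n}n\,T_n\le-(1-10^{-10})\frac{\log^22}{2c}.$$

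(b) *Let $\rho\ne\frac12$. If $S_n=o(d_n)$ and $E\,p(Z)^{i\omega_1}\ne0$, then*
$$\liminf_nT_n/d_n<0<\limsup_nT_n/d_n.$$
*This holds when the data follow the centering distribution. Under normal centering it holds for every normal distribution.*

In (b), $T_n\to+\infty$ along a deterministic subsequence, so consistency fails even in probability. By Eq. 10 the oscillation is extremely small, and we do not expect it to be visible at practical sample sizes.

**Proof:** Part (a) follows from Proposition 2(c), Eq. 10 and $S_n\ge0$.

For (b), $\langle g_\rho\rangle_n$ is a continuous periodic function of $\log d_n$ with mean zero. Its first Fourier coefficient is $\hat g_\rho(\omega_1)E\,p(Z)^{i\omega_1}/\log2$. By Eq. 9 and the triangle inequality, $\hat g_\rho(\omega_1)=0$ requires $\rho^{i\omega_1}=\bar\rho^{\,i\omega_1}=1$. Both $\rho$ and $\bar\rho$ would then be integer powers of two, forcing $\rho=\frac12$. The function therefore takes both signs. Since $\log d_n$ tends to infinity with vanishing increments, Proposition 2(b) gives the claim.

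For the centering distribution, $p=1$ and $S_n=0$. For a normal distribution, Proposition 3 gives $S_n=o(d_n)$. Moreover, $\log p(Z)$ is a polynomial of degree at most two in a standard normal variable $X$, and
$$Ee^{i(AX^2+BX)}=(1-2iA)^{-1/2}e^{-B^2/(2-4iA)}\ne0$$
for all real $A,B$. □

We next consider alternatives. Let $I>0$ be the mutual information between an observation and its sample label, when the labels have probabilities $\rho$ and $\bar\rho$.

**Proposition 4:** *Let $F_1\ne F_2$.*

(a) *If one of the two distributions has a density $p$ with $\int p\log p<\infty$, then $\liminf T_n/n\ge I$. The other distribution is arbitrary.*

(b) *Under normal centering, let both be Student distributions with $\nu<2$ degrees of freedom, of any locations and scales. Then $-T_n\gtrsim n^{6/(4+\nu)}$.*

Part (a) covers the normal-versus-Student experiments of [Holmes *et al.*, 2015]. It also covers two Student distributions with $\nu>2$, so the threshold in (b) is sharp. In (b) the wrong hypothesis is favoured faster than exponentially.

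**Proof:** (a) Let $p$ be the density of $F_1$, and fix a level $K$. Let $\bar p$ be the average of $p$ on the nodes of level $K+1$. By Stirling's formula and the strong law, levels $1,\dots,K$ contribute $n(I_K+o(1))$ to $T_n$. Here $I_K$ is the mutual information between the label and the node of level $K+1$. By Eq. 15 and the convexity of $\Lambda$, the remaining terms $m_Q(D_1)$ sum to at least $-o(n)$.

It remains to bound $\log R$, defined as the sum of $m_Q(D_1\cup D_2)-m_Q(D_2)$ over levels $j>K$. Truncate this sum at any finite level. By Eq. 2, given $D_2$, the function $R\prod_{z\in D_1}\bar p(z)$ is then a posterior mixture of probability densities for $D_1$. Removing the truncation by Fatou's lemma gives
$$E\Big[R\prod_{z\in D_1}\frac{\bar p(z)}{p(z)}\Big]\le1.$$
By Borel–Cantelli, the variable in brackets is eventually at most $n^2$. The strong law yields $\log R\le n_1\epsilon_K+o(n)$, where $\epsilon_K=\int p\log(p/\bar p)$. Hence $\liminf T_n/n\ge I_K-\rho\epsilon_K$. Relative entropy converges along the dyadic partitions, so $I_K\to I$ and $\epsilon_K\to0$ as $K\to\infty$.

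(b) Put $A(k,l)=a\Lambda(k/a)+a\Lambda(l/a)-2a\Lambda((k+l)/(2a))$. Let $\boldsymbol\mu_i$ be the pair of expected counts of $D_i$ in the halves of $Q$. Then
$$ET_n=\sum_Q\big[A(\boldsymbol\mu_1)+A(\boldsymbol\mu_2)-A(\boldsymbol\mu_1+\boldsymbol\mu_2)\big]+o(n).$$
Eq. 7 gives $0\le A(k,l)\le(k+l)\delta^2$, where $\delta=(k-l)/(k+l)$. Once a path leaves the intervals at the ends of $[0,1]$, the relative distance in Eq. 14 at least doubles at each step. So $\sum\delta^2$ is bounded along the rest of the path, under both $F_1$ and $F_2$. The root and the nodes that touch neither end therefore contribute at most $O(n)$.

At every other node, let $l$ be the count in the inner half. Replacing $A(k,l)$ by $B(k+l)=A(k+l,0)$ costs $O(l\log n)$. The inner halves are disjoint, so the total cost is $O(n\log n)$. Now
$$B(0)=0,\qquad B''(\mu)=\frac a{(a+\mu)(2a+\mu)}.$$
Thus $B(\mu_1+\mu_2)-B(\mu_1)-B(\mu_2)$ is non-negative, and is $\gtrsim a$ when $\mu_1\asymp\mu_2\asymp a$. By the proof of Proposition 3, this occurs at all levels in $[\ell,2\ell]$, where $\ell=n^{2/(4+\nu)}$. Since $\nu<2$, we have $n\log n=o(\ell^3)$, and hence $-ET_n\gtrsim\ell^3$. The same proof gives $L\lesssim\ell$, so the fluctuation in Eq. 12 is $o(\ell^3)$. □

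### 4.2 THE INDEPENDENCE TEST

Proposition 2(a) and Eq. 10 give a nearly exact criterion. For independent variables with densities, put
$$\kappa=\frac{4c}{\log2}\,\limsup_n\frac{\log^2n}n\,S_n.$$
The test is consistent if $\kappa<1-10^{-5}$ and inconsistent if $\kappa>1+10^{-5}$.

**Corollary 2:**

(a) *Under normal centering, the test is consistent for independent Student variables if and only if $\nu_1+\nu_2>2$. For independent Cauchy variables, $T_n\asymp n$.*

(b) *Let the variables be independent, with marginal densities bounded away from zero. The test is consistent if both densities have modulus of continuity $o(|\log t|^{-1/2})$ as $t\to0$. This is false with $O$ in place of $o$.*

(c) *If $P$ is not locally independent, then $\liminf T_n/n>0$. However, there are dependent variables with a bounded density for which $T_n\to-\infty$.*

**Proof:** (a) Combine Propositions 2(a) and 3.

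(b) Here $a_j\theta_Q\to0$ uniformly as $j\to\infty$, and $s_Q\asymp\bar s_j=n4^{-j}/j^2$. The sequence $4^j\min(\bar s_j^{\,2},\sqrt{\bar s_j})$ is of order $d_n$ where $\bar s_j\asymp1$, and decays geometrically on both sides. Proposition 1 gives $S_n=o(d_n)$.

For the counterexample, put $j_k=4^k$ and let both marginal densities be
$$1+M\sum_{k\ge k_0}j_k^{-1/2}\sin\big(2^{j_k}\pi u\big),$$
with $k_0$ so large that the values lie in $[\frac12,\frac32]$. Splitting the series at $j_k=\frac12\log_2(1/t)$ shows that the modulus of continuity is $O(|\log t|^{-1/2})$.

On an interval of level $j=j_k$, the $k$-th sine has exactly one period. Later terms integrate to zero on each half, and earlier terms vary by $o(j^{-1/2})$. Hence $|\delta|,|\eta|\ge Mj^{-1/2}/3$ for large $k$. At $n=\lceil4^{j-1}\alpha_j\rceil$, all $4^{j-1}$ squares of this level have $s\in[\frac14,3]$. Proposition 1 gives $S_n\gtrsim M^4n/\log^2n$ along these $n$, with a constant independent of $M$. So $\kappa>2$ for large $M$.

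(c) Replace each $\varphi_b(k)$ by $b\Lambda(k/b)=(b+k)\log(1+k/b)-k$, at total cost $o(n)$. Because the table of prior parameters factorizes, the bracket in Eq. 4 becomes $N_{\cdot\cdot}+\alpha_j$ times the mutual information of the normalized table $(N_{xy}+a)$. This is non-negative at every node, and grows linearly in $n$ at a node whose true table does not factorize.

For the second claim, let $e_k(u)=\pm1$ according to the $k$-th binary digit of $u$. The density $1+\frac12e_2(u)e_1(u')$ has uniform marginals and is not a product. Its table at the root is uniform, and within every other node it depends on $u$ only. It is thus locally independent with $S_n=0$, and Proposition 2(a) applies. □

### 4.3 SHARING THE ESS BETWEEN THE SAMPLES

In Eq. 3, each sample receives the full ESS under the alternative, so that model has twice the prior weight of the null. In Bayesian network learning, the ESS is instead divided among the states of a parent [Buntine, 1991, Heckerman *et al.*, 1995]. We apply this rule to the sample label: under the alternative, give $F_i$ the parameters $(n_i/n)\,a_j$, and leave the null model unchanged. The resulting log Bayes factor $\tilde T_n$ has the same closed form and the same computational cost.

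**Proposition 5:** *For every $\rho\in(0,1)$:*

- *if $F_1\ne F_2$ are arbitrary distributions, then $\liminf\tilde T_n/n>0$;*
- *if $F_1=F_2$ has a density, then $\limsup\tilde T_n/d_n<0$.*

**Proof:** The term of $\tilde T_n$ at $Q$ has the form of the bracket in Eq. 4 for the table of sample label against half of $Q$, with cell parameters $(n_i/n)a_j$. These parameters factorize, so the argument of Corollary 2(c) applies. If $F_1\ne F_2$, take a node of minimal level with a half on which they disagree. The node has the same positive probability under both distributions, so its limiting table does not factorize. This proves the first claim.

Under the null, the ratios $\mu/b$ in Lemma 1 are the same for $D_1$, $D_2$ and their union. The terms in $\Lambda$ cancel exactly, and the main term at $Q$ is $-R_Q$, where
$$R_Q=r(s(1+\delta))+r(s(1-\delta))-r(s).$$
If $|\delta|\le\frac12$, then $R_Q\ge r(s/2)$. Otherwise $R_Q\ge r(3s/2)-r(s)$. In both cases $R_Q\gtrsim w(s)^2$, which absorbs the error $O(w(s)^2/j^2)$ at deep nodes. The other errors total $O(\sqrt n)$. Since $\Phi_{w^2}$ is bounded away from zero, Lemma 2(a) gives $-E\tilde T_n\gtrsim d_n$.

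Now delete an observation, say from $D_1$. At level $j$, the node and the half containing it each change $\tilde T_n$ by
$$\pm\Big[\log\Big(1+\frac{N'}{\rho_nb}\Big)-\log\Big(1+\frac Nb\Big)\Big],\qquad b\in\{a_j,2a_j\},$$
where $N'$ and $N$ count the remaining points of $D_1$ and of $D_1\cup D_2$ in that cell. This is $O(\log n)$, and also $O(|N'/\rho_n-N|/j^2)$. Given the deleted observation, $N'/\rho_n-N$ has mean $O(1)$ and $L^{200}$-norm $O(\sqrt n)$. The total change therefore has norm
$$\lesssim\sum_j\min(\log n,\sqrt n/j^2)\lesssim n^{1/4}\log n.$$
Eq. 11 gives $\tilde T_n-E\tilde T_n=O(n^{0.76})=o(d_n)$. □

## 5 CONCLUSIONS

Under the null, an untruncated Pólya tree Bayes factor is governed by a skewness term and a complexity term. In the independence test they compete, which gives sharp thresholds in the tails and in the continuity of the marginals. In the two-sample test the complexity term vanishes on average at leading order. Balanced samples leave a penalty of order $n/\log^3n$, which ensures consistency under every null density. Any limiting allocation other than one half leaves an oscillation of order $n/\log^2n$, so the consistency suggested by simulations does not hold in general. Sharing the ESS removes both this oscillation and the failure under heavy tails.

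Our results concern a fixed partition and a fixed $c$, as do the truncated theorems of [Holmes *et al.*, 2015]. They do not cover data-dependent choices of either, or null distributions without a density.
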